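# Studentized Inference without Mixing for Recurrent Diffusions and Reversible Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper proves finite sample tail bounds for studentized statistics of reversible Markov chains, a class that contains the equally spaced observations of every recurrent scalar diffusion. No mixing condition is imposed, and the sampling interval need not be small.

For a stationary reversible chain, an antisymmetric additive functional divided by the root of its sum of squares exceeds $u$ with probability at most $C(1+u)^{16}e^{-u^2/2}$, where $C$ is absolute. For martingale additive functionals, normalized by a time symmetric variance proxy that also bounds the increments, the exponent is $u^2/4$. Both exponents are optimal, and neither bound survives without reversibility.

For a recurrent scalar diffusion started at a point, all these statistics have sub-Gaussian tails, uniformly in the sample size and the sampling interval, if and only if the speed measure is doubling in natural scale around that point.

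We deduce finite sample confidence intervals for local polynomial estimators of conditional moments at any deterministic bandwidth, given bounds on smoothness and on the conditional second moment.

## 1 Introduction.

This paper asks when the error of a kernel estimator can be bounded by a fixed multiple of its observed standard error, whatever the persistence of the process.

The question comes from Bandi and Phillips [2] and Moloche [15], who estimate the coefficients of a scalar diffusion assuming recurrence in place of mixing. Their errors are normalized by local time, which remains random in the limit when the process is null recurrent. Their theory is asymptotic, and the sampling interval has to vanish. Karlsen and Tjøstheim [11] obtain limit theorems in discrete time under a regular variation condition. Loukianova and Loukianov [13] obtain rates for continuously observed recurrent diffusions. None of these results gives an error probability that is uniform over processes, bandwidths and sample sizes.

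General martingale inequalities do not close this gap. They either confine the random variance to a prescribed window, as in Liptser and Spokoiny [12], or carry an iterated logarithm, as in de la Peña, Klass and Lai [5]. The scale invariant bound of Chen, Qian, Rakhlin and Zhivotovskiy [3] is of order $\log n$ for the squared statistic. Efron's inequality [7] has no such term, but it needs independent symmetric signs. The self-normalized deviation results of Chen, Shao, Wu and Xu [4] assume weak dependence.

We show that time reversibility, which scalar diffusions have automatically, removes these terms. There are three contributions.

First, studentized statistics of a stationary reversible chain have sub-Gaussian tails with constants that do not depend on the chain, its state space or the sample size. This covers antisymmetric functionals, with no moment condition, and martingale functionals whose increments are bounded by a multiple of the root of a time symmetric variance proxy. Such a proxy exists whenever the conditional variances are finite.

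Second, we find the exact exponents. For antisymmetric functionals the exponent is the Gaussian one. For martingales it is half the Gaussian one: far in the tail, the worst effect of reversible dependence is to multiply the standard error by $\sqrt2$.

Third, we determine which recurrent scalar diffusions admit such bounds when started at a point. Recurrence alone is not enough. The necessary and sufficient condition is a doubling property of the speed measure. It holds for all positive recurrent diffusions, and for the null recurrent ones whose speed measure varies regularly in natural scale.

Under deterministic normalization, the use of time reversal goes back to Lyons and Zheng [14]. Our proof borrows three classical devices: mixing exponential bounds over a scale parameter [5], comparing a Green function with that of a symmetric kernel [1], and chaining from an average over pairs of times [8]. The new step is to mark two observations at random, in proportion to their contribution to the variance, and to reflect the parts of the path outside the marks. The reflected paths have bounded total mass when summed over all values of the variance, so no union bound over these values is needed.

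Section 2 contains the assumptions and the estimators. The recurrent case is treated in section 3 and the stationary case in section 4. Section 5 gives the proofs.

## 2 Preliminaries.

Let $X_0,X_1,\dots$ be a Markov chain on a measurable space, with transition kernel $P$.

**Assumption 1.** *There is a $\sigma$-finite measure $m$ such that $m(dx)P(x,dy)$ is symmetric.*

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(m)$. Given real measurable functions $D(x,y)$ and $w(x,y)$, put $D_i=D(X_i,X_{i+1})$, $w_i=w(X_i,X_{i+1})$ and

$$M_{k,l}=\sum_{k\le i<l}D_i,\qquad W_{k,l}=\sum_{k\le i<l}w_i,\qquad t_{k,l}=M_{k,l}/\sqrt{W_{k,l}},$$

with $0/0=0$. The first index is dropped when it is zero.

**Assumption 2.**

i. *$w(x,y)=w(y,x)\ge0$, and $|D|\le b\sqrt w$ for a constant $b$.*

ii. *For all real $\lambda$ and all nonnegative $\phi\in L^2(m)$,*
$$\iint \phi(x)\phi(y)\,e^{\lambda D(x,y)-\lambda^2w(x,y)/2}\,P(x,dy)\,m(dx)\le\|\phi\|^2 .$$

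By the Cauchy–Schwarz inequality,
$$t_{k,n}^2\le t_{k,l}^2+t_{l,n}^2,\qquad k\le l\le n. \tag{1}$$

Assumption 2 holds in two main cases.

*The antisymmetric case.* Here $D(x,y)=-D(y,x)$ and $w=D^2$, so that $b=1$. Exchanging $x$ and $y$ in the integral replaces $e^{\lambda D}$ by $\cosh\lambda D\le e^{\lambda^2D^2/2}$, which gives (2.ii).

*The martingale case.* Here there is a symmetric function $v\geq0$ with $|D|\le b\sqrt v$ and
$$\int e^{\lambda D(x,y)-\lambda^2v(x,y)/2}P(x,dy)\le1\qquad\text{for all }x,\lambda. \tag{2}$$
Write $V_n=\sum_{i<n}v(X_i,X_{i+1})$. Assumption 2 holds with $w=2v$, because $m$ is invariant and
$$\phi(x)\phi(y)e^{\lambda D-\lambda^2v}\le\tfrac12\phi(x)^2e^{2\lambda D-2\lambda^2v}+\tfrac12\phi(y)^2 .$$

The martingale case does not require bounded innovations. Suppose that $\int F(x,y)^2P(x,dy)\le q(x)<\infty$, and set
$$D(x,y)=F(x,y)-\int F(x,y')P(x,dy'),$$
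$$v(x,y)=\tfrac13\max\{F(x,y)^2+2q(x),\;F(y,x)^2+2q(y)\}. \tag{3}$$
Then $|D|\le3\sqrt v$, and (2) follows from Delyon's [6] inequality $e^{r-r^2/6}\le1+r+r^2/3$, valid for all real $r$.

Our leading example is $X_i=\xi_{i\Delta}$, where
$$d\xi_t=\mu(\xi_t)dt+\sigma(\xi_t)dB_t,\qquad \xi_0=x_0, \tag{4}$$
is a recurrent diffusion on an open interval, with $\mu$ and $\sigma>0$ continuous. Let $s$ be its scale function, with $s(x_0)=0$, and let $m(dx)=dx/(s'(x)\sigma^2(x))$ be the speed measure. The transition density $p_t(x,y)$ with respect to $m$ is symmetric, and $p_t(x,x)$ is nonincreasing in $t$; see Itô and McKean [10]. Thus Assumption 1 holds for every $\Delta>0$. Put $T=n\Delta$ and
$$h(T)=\int_0^Tp_t(x_0,x_0)\,dt,\qquad \overline m(r)=m\{x:|s(x)|\le r\}.$$
The function $h$ is the expected local time of $s(\xi)$ at zero. It governs the expected rates of convergence in [15].

We now define the estimators. Take a real valued chain and responses $Y_i=\psi(X_i,X_{i+1})$, and let $\varrho(y)=E[Y_i\mid X_i=y]$. The choices $\psi(y,y')=(y'-y)/\Delta$ and $(y'-y)^2/\Delta$ give the drift and diffusion estimators of [15]. Fix a point $x$, a kernel $K$, a bandwidth $g>0$ and a degree $p$, and put
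$$k_j(y)=K\Big(\frac{y-x}{g}\Big)\Big(\frac{y-x}{g}\Big)^j,\qquad \mathbf S=\Big(\sum_{i<n}k_{j+l}(X_i)\Big)_{0\le j,l\le p}.$$
When $\mathbf S$ is invertible, the local polynomial estimator of $\varrho^{(l)}(x)$ is
$$\widehat\varrho^{(l)}(x)=\frac{l!}{g^l}\sum_{j=0}^p(\mathbf S^{-1})_{lj}\sum_{i<n}k_j(X_i)Y_i .$$

## 3 Results: the recurrent case.

The first theorem allows the invariant measure to be infinite.

**Theorem 1.** *Under Assumptions 1-2, let $X_0$ have density $\nu$ with respect to $m$, and put $h_n=\sum_{k=0}^n\|P^k\nu\|^2$. For all $n\ge1$, $u\ge0$ and measurable $A$,*
$$\Pr\big[|t_n|>u,\ X_n\in A\big]\le C\sqrt{\frac{h_n\,m(A)}{n}}\;(1+u)^{16}e^{-u^2/4},$$
*where $C$ depends only on $b$.*

The quantity under the root is an expected local time, multiplied by the measure of the region where the chain is found and divided by elapsed time. It can stay bounded under null recurrence. For a Gaussian random walk, $h_n$ and the length of the typical range are both of order $\sqrt n$.

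For scalar diffusions we obtain a complete answer.

**Theorem 2.** *For the recurrent diffusion (4), the following are equivalent.*

i. *There is $\kappa<\infty$ such that $\overline m(2r)\le2^\kappa\,\overline m(r)$ for all $r>0$.*

ii. *For every $b$ there are $C,c>0$ such that*
$$\Pr[|t_n|>u]\le Ce^{-cu^2}$$
*for all $u\ge0$, $n\ge1$, $\Delta>0$ and all $(D,w)$ satisfying Assumption 2.*

iii. *The studentized increments*
$$\frac{\varphi(X_n)-\varphi(X_0)}{\big(\sum_{i<n}(\varphi(X_{i+1})-\varphi(X_i))^2\big)^{1/2}}$$
*form a tight family as $n$, $\Delta$ and the continuous function $\varphi$ vary.*

*The constants in (ii) can be taken to depend only on $b$ and $\kappa$.*

Since $\overline m(r)/r$ has a positive limit at zero, (i) only restricts growth at infinity. It holds if $m$ is finite or if $\overline m$ is regularly varying. Its necessity is proved through antisymmetric statistics; we do not claim that it is necessary for the martingale case alone.

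Theorem 2 of [15] asserts that $h$ always varies regularly with a positive index. That property is in fact a restriction. Take $\mu=0$, $\sigma^2(x)=1/\cosh x$ and $x_0=0$. This diffusion is recurrent and has $\overline m(r)=2\sinh r$. Condition (i) fails, and (10) below gives $h(T)=O(\log T)$.

For the estimators, suppose that $E[Y_i^2\mid X_i=y]\le\bar q(y)<\infty$ wherever $k_0(y)\ne0$. Suppose also that $|\varrho^{(p+1)}|\le L$ on an interval containing $x$ and all these $y$. Let $V^{(j)}$ be the sum $V_n$ obtained from (3) with $F(y,y')=k_j(y)\psi(y,y')$ and $q=k_j^2\bar q$.

**Corollary 1.** *Let the diffusion (4) satisfy condition (i) of Theorem 2. Outside an event of probability at most $(p+1)Ce^{-cu^2}$, whenever $\mathbf S$ is invertible,*
$$|\widehat\varrho^{(l)}(x)-\varrho^{(l)}(x)|\le\frac{l!}{g^l}\sum_{j=0}^p|(\mathbf S^{-1})_{lj}|\Big(u\sqrt{V^{(j)}}+\frac{Lg^{p+1}}{(p+1)!}\sum_{i<n}|k_{j+p+1}(X_i)|\Big) \tag{5}$$
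*for $l=0,\dots,p$. The constants depend only on $\kappa$.*

Given $L$ and $\bar q$, the right side of (5) is computed from the data. No relation among $n$, $\Delta$ and $g$ is required. The target is the conditional moment at the actual sampling interval, which differs from the infinitesimal coefficient by the usual discretization bias.

## 4 The positive recurrent case.

**Assumption 3.** *The measure $m$ is a probability and is the law of $X_0$.*

Ergodicity is not assumed. The dependence on the process now disappears, and the exponent becomes exact.

**Theorem 3.** *Under Assumptions 1-3, for all $n\ge1$ and $u\ge0$,*
$$\Pr[|t_n|>u]\le C(1+u)^{16}e^{-u^2/2},$$
*where $C$ depends only on $b$.*

**Corollary 2.** *Under Assumptions 1 and 3, in the martingale case,*
$$\Pr\big[|M_n|>u\sqrt{V_n}\big]\le C(1+u)^{16}e^{-u^2/4},$$
*where $C$ depends only on $b$. For a real valued stationary reversible chain, with $L$ and $\bar q$ as above, (5) fails with probability at most $(p+1)C(1+u)^{16}e^{-u^2/4}$, with $C$ absolute.*

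We have not optimized $C$ or the power of $u$, and they are too large to supply useful critical values. In the antisymmetric case a separate argument gives small constants, at the price of a smaller exponent.

**Theorem 4.** *Under Assumptions 1 and 3, in the antisymmetric case, let $\Phi(y)=\sum_{k\ge1}(k-1)!\,y^k/(2k)!$. Then for all $n\geq1$ and $0<a<1$,*
$$E\,\Phi(at_n^2)\le e\log\frac1{1-a}.$$
*In particular, $Et_n^2\le2e$ and $\Pr[|t_n|>5]<0.05$.*

Antisymmetric moment conditions are among the testable implications of stationary scalar diffusions in Hansen and Scheinkman [9]. By Theorem 4, rejecting when $|t_n|>5$ has level at most five percent for every test function, sample size and sampling interval.

The last theorem shows that the exponents cannot be improved and that reversibility is needed.

**Theorem 5.** *Take suprema over all $n$ and all stationary reversible chains. Let $\pi_A(u)$ be the supremum of $\Pr[|t_n|>u]$ in the antisymmetric case. Let $\pi_M(u)$ be the supremum of $\Pr[|M_n|>u\sqrt{V_n}]$ in the martingale case with $b=2$. Then*
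$$\lim_{u\to\infty}\frac{\log\pi_A(u)}{u^2}=-\frac12,\qquad\lim_{u\to\infty}\frac{\log\pi_M(u)}{u^2}=-\frac14 .$$
*If stationary finite chains that are not reversible are admitted, both suprema equal one for every $u$.*

All statistics here have scalar normalizations. We leave open whether comparable bounds hold for vector sums normalized by their full variation matrix.

## 5 Proofs.

### 5.1 Three lemmas.

Assumptions 1-2 are in force, and $C$ denotes constants that depend only on $b$. For a function $f\ge0$ of pairs, let $P[f]$ be the operator with kernel $f(x,y)P(x,dy)$. Fix $z\in(0,1]$, and for $\theta\ge0$ put
$$Q_\theta=zP[e^{-\theta w}],\qquad R_\theta=zP[we^{-\theta w}],\qquad G_\theta=\sum_{k\ge0}Q_\theta^k .$$
These operators are symmetric with respect to $m$, and $Q_\theta$ is a contraction of $L^2(m)$. For $\chi\ge0$, write $|\chi|_\theta^2=\langle\chi,G_\theta\chi\rangle$.

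The first lemma is a version of the comparison in [1].

**Lemma 1.** *Let $0<\gamma\le1$, and let $H$ be an operator with nonnegative kernel such that*
$$\langle\phi,H\phi\rangle\le(1-\gamma)\|\phi\|^2+\gamma\langle\phi,Q_\theta\phi\rangle$$
*for all nonnegative $\phi\in L^2(m)$. Then, for $\chi,\chi'\ge0$,*
$$\sum_{k\ge0}\langle\chi',H^k\chi\rangle\le\gamma^{-1}|\chi|_\theta|\chi'|_\theta .$$

*Proof.* By monotone convergence, assume $\chi,\chi'\in L^2(m)$. The operator $H$ is bounded, since $\langle\phi,H\phi'\rangle\le\|\phi+\phi'\|^2$ for $\phi,\phi'\ge0$. Let $U=\sum_{k\le N}H^k\chi$ and $\mathcal E=\langle U,(1-Q_\theta)U\rangle$. From $U\le\chi+HU$ we get $\gamma\mathcal E\le\langle U,\chi\rangle$.

Apply the Cauchy–Schwarz inequality for the positive operator $1-rQ_\theta$ and let $r\uparrow1$. This gives $\langle U,\chi\rangle\le\sqrt{\mathcal E}\,|\chi|_\theta$, and likewise for $\chi'$. Hence $\sqrt{\mathcal E}\le|\chi|_\theta/\gamma$ and $\langle U,\chi'\rangle\le\gamma^{-1}|\chi|_\theta|\chi'|_\theta$. Let $N\to\infty$. ∎

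Consider a finite path with total weight $W>0$, and let $0<\eta\le1$ and $a\ge2$. Call a pair of steps $i<j$ *$(\eta,a)$-bad* if
$$|M_{i+1,j}|>a\sqrt{W_{i+1,j}+\eta W}.$$
Put
$$Z(\eta,a)=W^{-2}\sum_{(i,j)\text{ bad}}w_iw_j,$$
and $Z=0$ if $W=0$. For a set $\mathcal B_\theta$ of finite paths, define
$$B_{\theta,k}\chi(x)=z^kE_x\big[e^{-\theta W_k}1_{\mathcal B_\theta}(X_0,\dots,X_k)\chi(X_k)\big].$$

**Lemma 2.** *Let $\varepsilon=9\eta^{-1}a^2e^{-a^2/2}$. There are sets $\mathcal B_\theta$, $\theta>0$, such that every $(\eta,a)$-bad pair satisfies*
$$W^{-2}\le4\int_0^\infty\theta e^{-\theta W}1_{\mathcal B_\theta}(X_{i+1},\dots,X_j)\,d\theta, \tag{6}$$
*and such that, for $\chi,\chi'\ge0$,*
$$\sum_{k\ge0}\langle\chi',B_{\theta,k}\chi\rangle\le\varepsilon\,|\chi|_\theta|\chi'|_\theta . \tag{7}$$

*Proof.* Let $\mathcal B_\theta$ consist of the paths, of any length $k$, for which
$$W_k\le r\quad\text{and}\quad|M_k|>a\sqrt r$$
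for some $r=q\eta/\theta$ with $q$ an integer in $[1,3/\eta]$.

Suppose that $(i,j)$ is bad and $1\le\theta W\le2$. Then $q=\lfloor\theta W_{i+1,j}/\eta\rfloor+1$ is admissible, and $W_{i+1,j}\le r\le W_{i+1,j}+\eta W$. So the middle path belongs to $\mathcal B_\theta$. Since $\int_1^2ye^{-y}dy>1/4$, we obtain (6).

Now fix $r$ and a sign. Put $\lambda=\pm a/\sqrt r$, $\gamma=2/a^2$ and
$$H=zP\big[\exp\{(1-\gamma)(\lambda D-\lambda^2w/2)-\gamma\theta w\}\big].$$
By convexity of the exponential and (2.ii), $H$ satisfies the hypothesis of Lemma 1. On $\{W_k\le r,\ \pm M_k>a\sqrt r\}$ we have $\lambda M_k-\lambda^2W_k/2\ge a^2/2$. Therefore, on that event,
$$e^{-\theta W_k}\le e^{1-a^2/2}\exp\{(1-\gamma)(\lambda M_k-\lambda^2W_k/2)-\gamma\theta W_k\}.$$
By Lemma 1, these events contribute at most $\frac e2a^2e^{-a^2/2}|\chi|_\theta|\chi'|_\theta$ to the left side of (7). Sum over the two signs and over $q$. ∎

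**Lemma 3.** *Let $\mathbf P$ be a measure on finite paths, of total mass at most $\Gamma$, such that*
$$\int Z(\eta,a)\,d\mathbf P\le\Gamma\eta^{-1}a^4e^{-a^2/2}\qquad\text{for all }0<\eta\le1,\ a\ge2.$$
*Then the statistic $t$ of the whole path satisfies $\mathbf P[|t|>u]\le C\Gamma(1+u)^{16}e^{-u^2/2}$.*

*Proof.* It suffices to treat $u$ larger than a constant depending on $b$. Let $2\le a\le u$, and put
$$\eta_k=u^{-4}4^{-k},\qquad a_k^2=a^2+10k,\qquad k\ge0.$$
Fix a path with $W>0$. For $\alpha\in(0,1)$, let $i(\alpha)$ be the step $i$ with $W_i\le\alpha W<W_{i+1}$. Draw independent uniform variables $\alpha_k\in(\eta_{k+1},\eta_k)$ and $\alpha_k'\in(1-\eta_k,1-\eta_{k+1})$, and set $i_k=i(\alpha_k)$, $j_k=i(\alpha_k')$.

Declare a failure if $(i_0,j_0)$ is $(\eta_0,a_0)$-bad, or if for some $k$ one of $(i_{k+1},i_k)$ and $(j_k,j_{k+1})$ is $(\eta_k,a_k)$-bad. A pair with equal entries is not bad. The set $\{\alpha:i(\alpha)=i\}$ has length $w_i/W$. So, given the path, failure has probability at most $C\sum_k\eta_k^{-2}Z(\eta_k,a_k)$. The integral of this bound is at most
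$$C\Gamma\sum_k\eta_k^{-3}a_k^4e^{-a_k^2/2}\le C\Gamma u^{16}e^{-a^2/2},$$
because $64e^{-5}<1$.

Suppose that there is no failure. For large $k$, $i_k$ and $j_k$ are the first and last steps of positive weight, and steps of weight zero have $D_i=0$. The sum $M$ over the whole path is therefore
$$M=M_{i_0,j_0+1}+\sum_{k\ge0}\big(M_{i_{k+1},i_k}+M_{j_k+1,j_{k+1}+1}\big).$$
Bounding the end steps by (2.i) and using Cauchy–Schwarz,
$$|M_{i_0,j_0+1}|\le\sqrt{a^2+2b^2}\,\sqrt{(1+\eta_0)W}.$$
Each of the two pieces of index $k$ has weight at most $\eta_kW$. If nonempty, it consists of one step and the middle of a pair that is not bad. Its sum is thus at most $(b+\sqrt2a_k)\sqrt{\eta_kW}$ in absolute value. Altogether,
$$|t|\le\sqrt{a^2+2b^2}+C/u .$$
This is at most $u$ if $a^2=u^2-C'$, with $C'$ large enough in terms of $b$. The lemma follows. ∎

### 5.2 Proof of Theorem 1.

Take $z=n/(n+1)$, so that $z^N\ge1/e$ for $N\le n$. For nonnegative $f,f'\in L^2(m)$, let $\mathbf P_{f,f'}$ be the measure on finite paths whose restriction to paths of $N$ steps is
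$$z^Nf(x_0)\,m(dx_0)P(x_0,dx_1)\cdots P(x_{N-1},dx_N)\,f'(x_N).$$
Its mass is $\langle f,G_0f'\rangle\le|f|_0|f'|_0$.

Put $\chi=R_\theta G_\theta f$ and $\chi'=R_\theta G_\theta f'$. Cutting a path at the steps $i<j$ and using symmetry gives
$$\int e^{-\theta W}\sum_{i<j}w_iw_j1_{\mathcal B_\theta}(X_{i+1},\dots,X_j)\,d\mathbf P_{f,f'}=\sum_k\langle\chi,B_{\theta,k}\chi'\rangle .$$
The same identity, with $f'=f$ and no indicator, identifies $|\chi|_\theta^2$. Integrating it in $\theta$,
$$\int_0^\infty\theta\,|\chi|_\theta^2\,d\theta=\int\sum_{i<j}\frac{w_iw_j}{W^2}\,d\mathbf P_{f,f}\le\tfrac12|f|_0^2 . \tag{8}$$
By (6), (7), (8) and Cauchy–Schwarz, $\int Z\,d\mathbf P_{f,f'}\le2\varepsilon|f|_0|f'|_0$. Lemma 3 now yields
$$\mathbf P_{f,f'}\big[|t|>u/\sqrt2\big]\le\Psi\,|f|_0|f'|_0,\qquad\Psi=C(1+u)^{16}e^{-u^2/4}. \tag{9}$$

We may assume that $h_n$ and $m(A)$ are finite. Always $|f|_0^2\le(n+1)\|f\|^2$. Moreover, $\langle\nu,P^k\nu\rangle\le\|P^l\nu\|^2$ whenever $2l\le k$, so
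$$|\nu|_0^2\le2h_n+2(n+1)\|P^n\nu\|^2\le4h_n,\qquad\|P^{\lceil n/2\rceil}\nu\|^2\le2h_n/n .$$
Stein's maximal theorem [17], applied to $P^2$, says that $\|\sup_kP^kf\|\le C\|f\|$ for $f\geq0$, with an absolute constant. Hence
$$f_A=\sup_{k\ge0}P^k1_A,\qquad\nu^*=\sup_{k\ge n/2}P^k\nu$$
satisfy $|f_A|_0^2\le Cn\,m(A)$ and $|\nu^*|_0^2\le Ch_n$.

Let $N$ be an integer in $[n/2,n]$. By (1), the probability in the theorem is at most
$$\Pr\big[|t_N|>u/\sqrt2,\ X_n\in A\big]+\Pr\big[|t_{N,n}|>u/\sqrt2,\ X_n\in A\big].$$
The density of $X_N$ is $P^N\nu\le\nu^*$, and $P^{n-N}1_A\le f_A$. Averaging over $N$ therefore gives the bound
$$\frac{2e}{n}\Big(\mathbf P_{\nu,f_A}\big[|t|>u/\sqrt2\big]+\mathbf P_{\nu^*,1_A}\big[|t|>u/\sqrt2\big]\Big).$$
By (9), this is at most $C\Psi\sqrt{h_nm(A)/n}$. ∎

### 5.3 Proof of Theorem 2.

Let $\zeta=s(\xi)$. It is a continuous local martingale, whose local times we denote by $L^y$. The occupation formula reads $\int_0^Tf(\xi_t)dt=\int f(x)L_T^{s(x)}m(dx)$, and $EL_T^0=h(T)$; see [10, 16].

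*(i) implies (ii).* Write $h=h(T)$. Tanaka's formula and localization give
$$E|\zeta_T|\le h,\qquad EL_T^y\ge h-2|y|.$$
The second inequality and the occupation formula imply
$$h\,\overline m(h/4)\le2T. \tag{10}$$
For $r\ge1$, let $A=\{x:|s(x)|\le rh\}$. Then $\Pr[X_n\notin A]\le1/r$. By doubling and (10), $h\,m(A)/T\le2(8r)^\kappa$.

The case $n=1$ follows from (2.i). For $n\ge2$, apply Theorem 1 to $X_1,\dots,X_n$, whose initial density is $\nu=p_\Delta(x_0,\cdot)$. By monotonicity of $p_t(x_0,x_0)$,
$$h_{n-1}=\sum_{k=1}^np_{2k\Delta}(x_0,x_0)\le h/\Delta .$$
Consequently,
$$\Pr[|t_{1,n}|>u]\le r^{-1}+C(8r)^{\kappa/2}(1+u)^{16}e^{-u^2/4}.$$
Choose $r=\exp\{u^2/(4\kappa+4)\}$, and use $t_n^2\le b^2+t_{1,n}^2$.

*(ii) implies (iii).* The statistics in (iii) belong to the antisymmetric case.

*(iii) implies (i).* Suppose that doubling fails. We work in natural scale, and write $m$ also for the speed measure of $\zeta$. By rescaling and possibly reflecting $\zeta$, we can make $m[1,2]/m[-1,1]$ as large as we wish. Put
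$$F(y)=\int_{-1}^y(y-x)\,m(dx).$$
Then $F(3)\ge m[1,2]$ and $F(1)\le2m[-1,1]$.

Fix an integer $J\ge8$, put $\delta=4/J$, and arrange that $F(3)\ge4^JF(1)$. Some $y_*\in[1,3]$ then satisfies $F(y_*)\ge4F(y_*-\delta/2)$. Write $F_*=F(y_*)$. For $x\le y_*-\delta$ we have $y_*-x\le2(y_*-\delta/2-x)$. Hence
$$\int_{y_*-\delta}^{y_*}(y_*-x)\,m(dx)\ge F_*/2 .$$

Let $\tau$ be the exit time of $\zeta$ from $(-1,y_*)$. The Green function of this interval with respect to $m$ is
$$G(x,y)=\frac{2(x\wedge y+1)(y_*-x\vee y)}{y_*+1}.$$
It satisfies $G(x,y)\le2(y_*-y)$ everywhere, and $G(0,y)\ge(y_*-y)/2$ for $y\ge0$. So the expected time spent in $[y_*-\delta,y_*)$ before $\tau$ is at least $F_*/4$. Also $\sup_xE_x\tau\le2F_*$, and the Markov property gives $E\tau^2\le8F_*^2$. Therefore $E(\tau-16F_*)^+\le E\tau^2/(64F_*)\le F_*/8$, and
$$\int_0^{16F_*}\Pr[t<\tau,\ \zeta_t\ge y_*-\delta]\,dt\ge F_*/8 .$$
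Thus there is $T>0$ for which $\{T<\tau,\ \zeta_T\ge y_*-\delta\}$ has probability at least $1/128$.

Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(y)=(y_*-y)^{-1}1_{\{0<y<y_*-\delta\}}$, and let $\Lambda=\log(y_*/\delta)$. On the event just found, $\varphi(\zeta_T)=\Lambda$. The continuous semimartingale $\varphi(\zeta)$ has expected quadratic variation at time $\tau$ equal to
$$\int\varphi'(y)^2G(0,y)\,dy\le2\Lambda .$$
By Markov's inequality, with probability at least $1/256$ we have both $\varphi(\zeta_T)=\Lambda$ and quadratic variation at most $512\Lambda$ on $[0,T]$.

Let $n\to\infty$ with $\Delta=T/n$. The sum of squared increments converges in probability to the quadratic variation. For large $n$, the statistic in (iii) therefore exceeds $\sqrt{\Lambda/513}$ with probability at least $1/512$. Since $\Lambda\ge\log(J/4)$ is arbitrarily large, (iii) fails. ∎

### 5.4 Proof of Theorem 3.

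Take $z=1$. By Lemma 3, it is enough to show that paths of exactly $n$ steps satisfy
$$EZ(\eta,a)\le C\eta^{-1}a^4e^{-a^2/2}. \tag{11}$$
For a pair $i<j$, let $l=n-1-j$ be the number of steps after $j$. Put $\delta=e^{-a^2/2}<1/4$, and let $L$ be the largest power of two not exceeding $\max(1,\delta n)$.

*Pairs close to the two ends.* Consider the pairs with $i+1<L$ and $l+1<L$. If there are any, then $L\le\delta n$. Their contribution to $EZ$ is at most $\pi_n$, where
$$\pi_N=E\big[W_L\,W_{N-L,N}/W_N^2\big],\qquad N\ge2L.$$
With $f_\theta(x)=E_x[W_Le^{-\theta W_L}]$, reversibility gives
$$\pi_N=\int_0^\infty\theta\,\langle f_\theta,Q_\theta^{N-2L}f_\theta\rangle\,d\theta .$$
As $Q_\theta$ is a self-adjoint contraction, $\pi_n\le\pi_{2L+2k}$ whenever $0\le2k\le n-2L$. There are at least $n/4$ such $k$. On the other hand, on every path,
$$W_L\sum_{N\ge2L}\frac{W_{N-L,N}}{W_N^2}\le L\,W_L\sum_{j\ge L}\frac{w_j}{W_{j+1}^2}\le L .$$
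Hence $\pi_n\le4L/n\le4\delta$.

*The reflected mass.* Let $\chi_i=R_\theta Q_\theta^i1$. These functions decrease with $i$, since $Q_\theta1\le1$. Extend the stationary chain to negative times. As in (8),
$$\int_0^\infty\theta\,|\chi_i|_\theta^2\,d\theta=\sum_{j\ge1}E\frac{w_0w_j}{W_{-i,j+1+i}^2}.$$
Put $U=W_{-i,i+1}$. Then $W_{-i,j+1+i}\ge\max(U,W_{1,j+1})$, and when $U>0$,
$$\sum_{j\ge1}\frac{w_j}{\max(U,W_{1,j+1})^2}\le\int_0^\infty\frac{dy}{\max(U,y)^2}=\frac2U .$$
For each $0\le r\le i$, stationarity gives
$$E[w_0/U]\le E[w_0/W_{-r,i+1-r}]=E[w_r/W_{i+1}].$$
The last terms sum over $r$ to at most one. Therefore
$$\int_0^\infty\theta\,|\chi_i|_\theta^2\,d\theta\le\frac2{i+1}. \tag{12}$$

*The remaining pairs.* By (6) and reversibility, the pair indexed by $(i,l)$ contributes at most
$$4\int_0^\infty\theta\,\langle\chi_i,B_{\theta,n-2-i-l}\,\chi_l\rangle\,d\theta$$
to $EZ$. Group the pairs into blocks $2^q\le i+1<2^{q+1}$, $2^r\le l+1<2^{r+1}$. Within a block, replace $\chi_i$ and $\chi_l$ by the larger functions $\chi_{2^q-1}$ and $\chi_{2^r-1}$. Each value of $i+l$ occurs at most $2^{q\wedge r}$ times. By (7), (12) and Cauchy–Schwarz, the block contributes at most
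$$8\varepsilon\,2^{q\wedge r}\,2^{-(q+r)/2}=8\varepsilon\,2^{-|q-r|/2}.$$
The remaining pairs lie in blocks with $\log_2L\le q\vee r\le\log_2n$. Since $L>\delta n/2$, this leaves at most $2+\log_2(1/\delta)\le2a^2$ values of $q\vee r$. Thus $EZ\le4\delta+Ca^2\varepsilon$, which gives (11). ∎

### 5.5 Proof of Corollaries 1-2.

In the martingale case $M_n/\sqrt{V_n}=\sqrt2\,t_n$, so Theorems 2 and 3 apply to it. This proves the first assertion of Corollary 2.

For each $j\le p$, use (3) to obtain
$$\Big|\sum_{i<n}k_j(X_i)\big(Y_i-\varrho(X_i)\big)\Big|\le u\sqrt{V^{(j)}},$$
and take a union bound over $j$. The estimator reproduces polynomials of degree $p$. Wherever $k_0(X_i)\neq0$, the Taylor remainder of $\varrho$ at $X_i$ is at most $L|X_i-x|^{p+1}/(p+1)!$. Together these facts give (5). ∎

### 5.6 Proof of Theorem 4.

Let $z=n/(n+1)$, and let $N$ be independent of the chain, with $\Pr[N=k]=(1-z)z^k$ for $k\ge0$. For $\theta>0$, put
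$$H=zP\big[\exp\{\pm\sqrt{2a\theta}\,D-\theta D^2\}\big].$$
Antisymmetry and $\cosh r\le e^{r^2/2}$ give $\langle\phi,H\phi\rangle\le\langle\phi,Q_{(1-a)\theta}\phi\rangle$ for $\phi\ge0$. Lemma 1, with $\gamma=1$ and $\chi=\chi'=1$, yields
$$E\big[\cosh(\sqrt{2a\theta}\,M_N)\,e^{-\theta W_N}\big]\le Ee^{-(1-a)\theta W_N}.$$
Subtract $Ee^{-\theta W_N}$ from both sides and integrate against $d\theta/\theta$. Both integrands are nonnegative. Expanding the hyperbolic cosine on the left and using Frullani's integral on the right,
$$E\,\Phi(2at_N^2)\le\log\frac1{1-a}.$$

By (1) and convexity, $\Phi(at_n^2)\le\frac12\Phi(2at_k^2)+\frac12\Phi(2at_{k,n}^2)$ for $0\le k\le n$. By stationarity, $t_{k,n}$ has the law of $t_{n-k}$. Average over $k$, and use $1/(n+1)\le e\Pr[N=k]$. This proves the main inequality.

Since $\Phi(y)\ge y/2$, letting $a\downarrow0$ gives $Et_n^2\le2e$. Finally take $a=0.9$. The first five terms of $\Phi(22.5)$ sum to more than $140$, while $e\log10<6.3$. Markov's inequality gives $\Pr[|t_n|>5]<0.045$. ∎

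### 5.7 Proof of Theorem 5.

The upper bounds are Theorem 3 and Corollary 2. For the lower bound on $\pi_A$, take simple random walk on a cycle, with $D=\pm1$ according to the direction of the step, and apply the central limit theorem.

*The lower bound on $\pi_M$.* Fix $0<\beta<1$, and let $\rho=(1-\beta)/(1+\beta)$. For a large integer $\ell$, put $n=\lceil\rho^{-\ell}\rceil$. Below, $c$ and $c_1$ are positive constants that depend only on $\beta$.

Consider the comb with vertices $(x,j)$, $1\le x\le3n$, $0\le j\le\ell$, and the following conductances:

- $1$ between $(x,0)$ and $(x+1,0)$;
- $\rho^j$ between $(x,j)$ and $(x,j+1)$;
- $1$ on a loop at each tip $(x,\ell)$.

The chain moves along edges with probabilities proportional to their conductances, and starts from its reversible law.

Let $\Lambda>1$. For a step from $(x,j)$ to $(x,j')$ with $0<j<\ell$, set $D=\Lambda^x(j'-j+\beta)$. Set $D=0$ for all other steps. Let $v=\Lambda^{2x}$ on the edges between $(x,j)$ and $(x,j+1)$, and $v=0$ elsewhere. Inside a tooth, $j'-j=\pm1$ has mean $-\beta$. Hoeffding's lemma gives (2), and $|D|\le2\sqrt v$.

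With probability at least $c$, the chain starts at a vertex $(x_1,0)$ with $n<x_1\le2n$. The mean time between horizontal moves is bounded in terms of $\beta$. So, for $c_1$ small, at least $c_1n$ such moves occur by time $n/2$ with probability at least $0.9$. These moves form a simple random walk. For large $n$, it reaches $x_1+\sqrt{c_1n}$ within $c_1n$ moves with probability at least $0.3$, by the reflection principle and the central limit theorem.

For $1\le r\le\sqrt{c_1n}$, let $E_r$ be the event that the chain starts as above and then:

1. first reaches $(x_1+r,0)$ by time $n/2$;
2. immediately enters that tooth and reaches its tip, within $n/2$ steps and without returning to the base;
3. stays at the tip until time $n$.

Step 1 has probability at least $0.2$. Without its time limit, step 2 has probability $\frac13(\sum_{j<\ell}\rho^{-j})^{-1}\ge c\rho^\ell$. The walk conditioned to reach the tip moves up with probability at least $(1+\beta)/2$, so its mean duration is at most $\ell/\beta$. For large $\ell$, the time limit thus costs at most a factor of two. Step 3 has probability at least $(1+\rho^{\ell-1})^{-n}\ge c$. The events $E_r$ are disjoint, and so
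$$\Pr\Big[\bigcup_rE_r\Big]\ge c\sqrt n\,\rho^\ell\ge c\rho^{\ell/2}.$$

On $E_r$ the final tooth is the rightmost one visited, and it is entered only once. If the climb takes $\tau+1$ steps, then as $\Lambda\to\infty$,
$$\frac{M_n}{\sqrt{V_n}}\to\frac{\ell-1+\beta\tau}{\sqrt{\tau+1}}\ge2\sqrt{\beta(\ell-1-\beta)}>2\sqrt{\beta(\ell-2)} .$$
There are finitely many paths, so one finite $\Lambda$ gives the strict inequality on all of them. Taking $\ell=\lceil u^2/(4\beta)\rceil+2$, we obtain
$$\liminf_{u\to\infty}\frac{\log\pi_M(u)}{u^2}\ge\frac{\log\rho}{8\beta}.$$
The right side tends to $-1/4$ as $\beta\downarrow0$.

*Chains that are not reversible.* In the antisymmetric case, deterministic rotation of a cycle gives $t_n=\sqrt n$.

For the martingale case, let the chain run in rounds of $n=J\ell+1$ steps. In each round it tosses $J$ blocks of $\ell$ fair signs, and then uses one step to erase them. Its state is the list of signs tossed so far in the round, and it starts from its stationary law.

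Say that a round succeeds when it first completes a block of plus signs. Up to that moment, let $D$ be $\Lambda^k$ times the sign tossed, where $k$ is the number of the current block. Let $D=0$ afterwards and on erasing steps. No transition occurs in both directions, so $v=D^2$ extends to a symmetric function, and (2) holds.

The $n$ observed steps consist of the end of one round and the beginning of the next. As $J\to\infty$, with probability tending to one, the first round has succeeded before time zero and the second succeeds before time $n$. On this event, $M_n/\sqrt{V_n}\to\sqrt\ell$ as $\Lambda\to\infty$. Choose $\ell>u^2$. ∎
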